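\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large\textbf{The Consistency Threshold for Hessian Smoothing Splines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hessian spline smooths responses observed on an unknown $d$-dimensional manifold by penalizing the quadratic form of Hessian Eigenmaps, computed from $K$ nearest neighbors among $N$ random points. We determine when it is consistent. For $d\geq2$, $K=o(N)$ and a smoothing parameter $\lambda\to0$, the mean squared error tends to zero if and only if $K\to\infty$ and $\lambda N^{4/d}K^{-(d+5)/d}\to\infty$. The admissible neighborhood sizes are therefore exactly $1\ll K\ll N^{4/(d+5)}$. The result concerns the unmodified algorithm, including its local PCA step, and allows curvature, boundary and nonuniform sampling. The main step is to show that the bulk of the spectrum of the penalty lies at the scale $N^{4/d}K^{-(d+5)/d}$, which is set by the points near the edge of each neighborhood. We also obtain explicit error bounds, with exponents depending only on the intrinsic dimension.
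\end{abstract}

\section{Introduction}

On a $d$-dimensional manifold $\M\subset\mathbb{R}^n$ carrying a probability measure $\mu$, the analogue of the thin-plate penalty is
\begin{equation*}
\mathcal{H}^{\M}(f)=\int_{\M}\norm{\Hess_f}_F^2\,d\mu .
\end{equation*}
Let $\x_1,\dots,\x_N$ be drawn independently from $\mu$, with responses $y_i=f(\x_i)+e_i$. The errors are independent of the design, with mean zero and covariance $\sigma^2I_N$, $\sigma>0$. If $\M$ is unknown, the penalty must be estimated. Following Donoho and Grimes \cite{hlle}, one fits a quadratic polynomial to a vector $g\in\mathbb{R}^N$ over the $K$ nearest neighbors of $\x_i$, and records its Hessian $\bH^{(i)}g$. Kim \cite{kim} proposed the \textit{Hessian spline}
\begin{equation}\label{spline}
\hat g^{HS}=\argmin_{g\in\mathbb{R}^N}\ \frac1N\sum_{i=1}^N(y_i-g_i)^2+\frac{\lambda}{N}\sum_{i=1}^N\lVert\bH^{(i)}g\rVert_F^2=(I_N+\lambda\bH^{\top}\bH)^{-1}\mathbf{y},
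\end{equation}
where $\bH$ is obtained by stacking the $\bH^{(i)}$. (The smoothing parameter of \cite{kim} is our $N\lambda$.) We ask when this estimator recovers $f$, that is, when the risk
\begin{equation*}
\mathcal{R}=\E\,\frac1N\sum_{i=1}^N\big(\hat g^{HS}_i-f(\x_i)\big)^2
\end{equation*}
tends to zero.

The argument for convergence in \cite[Section 5.3]{kim} keeps $K$ fixed and compares the discrete and continuous penalties on a given smooth function. Such a comparison bears on the bias, but does not show that rough vectors receive a large penalty. We will see that for fixed $K$ a positive fraction of the noise passes through (\ref{spline}) unchanged, whatever the value of $\lambda$. Large neighborhoods also fail. Our main result is that, for $d\geq 2$, a bounded sequence $\lambda$ making the spline consistent exists if and only if
\begin{equation*}
K\to\infty\qquad\text{and}\qquad K=o\big(N^{4/(d+5)}\big).
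\end{equation*}
The results are stated in Section 3. In Section 4 we bound the number of small singular values of a model matrix on a torus, and in Section 5 we transfer this bound to $\bH$ and complete the proofs.

\bigskip
To our knowledge, no consistency theorem was previously available for (\ref{spline}). The closest work is that of Chen and Wu \cite{chenwu}, who prove convergence of the local Hessian estimate of a fixed function on a manifold with boundary; see also \cite{mls} for moving least squares on random samples. Kim, Steinke and Hein \cite{ksh} introduced a related regression penalty in which each local fit is forced through the central value. That variant is not treated here. For graph Laplacians and their powers, risk bounds are known \cite{green,poly}. They rest on the fact that the Laplacian form is a sum of squared differences along edges, a structure which $\bH^\top\bH$ lacks. Local polynomial regression on unknown manifolds is also well understood \cite{bickel,cheng}, and involves no global matrix inversion.

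Several ideas in our proof come from elsewhere. Small singular values are controlled through the distance from a column to the span of the others, as in \cite{rv,tv}. The representation of a least squares derivative as the derivative of an average is classical \cite{dk}. The square root of the surface area of a ball, which sets our spectral scale, is familiar from discrepancy theory \cite{beck}. For fixed $K$ we use the isolated clusters of \cite{bbsw}. Finally, Lin and Chen \cite{linchen} observed numerically that imposing more than one linear relation per neighborhood matters. This surplus of relations over unknowns is used in Lemma \ref{distance}.

Throughout, $\M$ is a compact smooth embedded submanifold of dimension $d\geq2$, whose boundary is empty or smooth, and $\mu$ has a strictly positive Lipschitz density $p$. Flatness is not assumed. Positive constants $c,C$ depend only on $\M$ and $\mu$, and may change from line to line. We write $D=d(d+1)/2$ and $\varepsilon=(K/N)^{1/d}$, and assume $K\geq1+d+D$.

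\section{Theory}

\subsection{The Hessian Estimator}

Let $\mathcal{N}_i$ index the $K$ sample points nearest to $\x_i$ in $\mathbb{R}^n$, including $\x_i$, and let $r_i$ be the largest of their distances from $\x_i$. Let $\Pi_i$ be a $d\times n$ matrix whose rows are $d$ leading orthonormal eigenvectors of $\sum_{j\in\mathcal{N}_i}(\x_j-\x_i)(\x_j-\x_i)^\top$. Then $\bH^{(i)}g$ is the Hessian of the polynomial $q$ of degree at most two minimizing
\begin{equation*}
\sum_{j\in\mathcal{N}_i}\big(g_j-q(\Pi_i(\x_j-\x_i))\big)^2 .
\end{equation*}
If the minimizer is not unique, we put $\bH^{(i)}=0$. Thus $\bH$ has $N$ blocks of $D$ rows. An orthogonal change of the coordinates $\Pi_i$ does not affect the penalty. Weighting the off-diagonal Hessian entries by a different constant, as in \cite{kim}, changes it by bounded factors and affects none of our results.

We use the following standard facts, valid for small $t$. For $\x\in\M$ we have $\mu(B(\x,t))\asymp t^d$ and $\mu(B(\x,t)\setminus B(\x,t-u))\leq Ct^{d-1}u$. Chords of $\M\cap B(\x,t)$ make an angle $O(t)$ with $T_{\x}\M$. Given $\x_i$ and a small value of $r_i$, the $K-2$ neighbors other than $\x_i$ and the farthest one are i.i.d.\ from $\mu$ conditioned on $B(\x_i,r_i)$, and the non-neighbors are i.i.d.\ from $\mu$ conditioned on its complement. By the Chernoff bound, there is $C_0$ such that $\varepsilon/C_0\leq r_i\leq C_0\varepsilon$ with probability at least $1-2e^{-cK}$, given $\x_i$.

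For large $K$ the least squares weights have an explicit form. For $z\in\mathbb{R}^d$ put
\begin{equation*}
w(z)=(1-|z|^2)_+^2,\qquad k(z)=2zz^\top-(1-|z|^2)I_d .
\end{equation*}
Since $w$ and $\nabla w$ vanish on the unit sphere, $\nabla^2w=4k\,1_{\{|z|\leq1\}}$ in the sense of distributions.

\begin{lemma}\label{kernel}
Let $K$ be large and $\eta\geq\varepsilon$ be small. Condition on $\x_i$, and suppose $\dist(\x_i,\partial\M)>C_0\varepsilon$. Let the rows of $\pi$ be an orthonormal basis of the tangent space at a point of $\M$ within $\eta$ of $\x_i$. With probability at least $1-CK^{-10}$ we have $\varepsilon/C_0\leq r_i\leq C_0\varepsilon$ and, after an orthogonal change of the coordinates $\Pi_i$,
\begin{equation*}
\bH^{(i)}g=\frac{\kappa}{Kr_i^2}\sum_{j\in\mathcal{N}_i}q_i\Big(\frac{\x_j-\x_i}{r_i}\Big)g_j\qquad\text{for all }g .
\end{equation*}
Here $\kappa>0$ depends only on $d$, and $q_i$ is a matrix-valued quadratic polynomial on $\mathbb{R}^n$ whose coefficients are within $C(\eta+K^{-1/2}\log K)$ of those of $k\circ\pi$.
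\end{lemma}

\begin{proof}
Let $Z$ be uniform on the unit ball of $\mathbb{R}^d$ and let $\kappa=4/\E w(Z)$. Integration by parts gives $\kappa\,\E[k(Z)q(Z)]=\nabla^2q$ for every polynomial $q$ of degree at most two. The entries of $k$ are themselves such polynomials. Hence, for any $G\in L^2$, the Hessian of the least squares quadratic approximation to $G(Z)$ is $\kappa\,\E[k(Z)G(Z)]$.

Put $u_j=(\x_j-\x_i)/r_i$ and $\zeta=\eta+K^{-1/2}\log K$, and condition also on $r_i\leq C_0\varepsilon$. For $j\in\mathcal{N}_i$ we have $|u_j-\pi^\top\pi u_j|\leq C\eta$. For the $K-2$ independent neighbors, the law of $\pi u_j$ is within $C\eta$ of that of $Z$ in total variation. By Hoeffding's inequality, with the stated probability all empirical moments of the $u_j$ up to order four are within $C\zeta$ of the moments of $\pi^\top Z$. The second moment matrix of $\pi^\top Z$ is $\pi^\top\pi/(d+2)$, which has a spectral gap, so we may take $\Pi_i=\pi+O(\zeta)$. The empirical Gram matrix of the monomials in $\Pi_iu_j$ is then within $C\zeta$ of the invertible Gram matrix of the monomials in $Z$. Solving the normal equations and rescaling by $r_i$ gives the claim.
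\end{proof}

\subsection{Counting Singular Values}

For a matrix $A$, let $\nu(A,s)$ be the number of eigenvalues of $A^\top A$ in $[0,s^2]$. Equivalently, it is the largest dimension of a subspace on which $|Ag|\leq s|g|$. The min-max principle gives three rules.
\begin{enumerate}
\item[(S1)] Deleting $l$ rows increases $\nu$ by an amount in $[0,l]$. Deleting $l$ columns decreases $\nu$ by an amount in $[0,l]$.
\item[(S2)] $\nu(A,s)\leq\nu(B,2s)+s^{-2}\norm{A-B}_F^2$.
\item[(S3)] At most $\rank B+s^{-2}\norm{A-B}_F^2$ singular values of $A$ exceed $s$.
\end{enumerate}

\subsection{Probabilistic Inequalities}

The matrix Chernoff inequality \cite[Theorem 5.1.1]{tropp} states that independent positive semidefinite operators $Y_i$ on a Hilbert space of finite dimension $l$, with $\norm{Y_i}\leq b$, satisfy
\begin{equation}\label{chernoff}
\E\Big\lVert\sum_iY_i\Big\rVert\leq2\Big\lVert\sum_i\E Y_i\Big\rVert+b\log l .
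\end{equation}
The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that a function $Z$ of independent variables satisfies $\Var Z\leq\frac12\sum_i\E(Z-Z^{(i)})^2$, where $Z^{(i)}$ is obtained by resampling the $i$th variable. Finally, if $q$ is a polynomial of degree at most two on $\mathbb{R}^d$ whose coefficient vector has unit length, then by \cite{cw}
\begin{equation}\label{remez}
\mathrm{vol}\{|z|\leq1:|q(z)|\leq t\}\leq C\sqrt t .
\end{equation}

\section{Consistent Manifold Splines}

The behavior of the spline is governed by the quantity
\begin{equation*}
\Lambda=N^{4/d}K^{-(d+5)/d}.
\end{equation*}

\begin{thm}\label{main}
Let $f\in L^2(\mu)$ and $K=o(N)$. If $\lambda\to0$, then
\begin{equation*}
\mathcal{R}\to0\quad\Longleftrightarrow\quad K\to\infty\ \text{ and }\ \lambda\Lambda\to\infty .
\end{equation*}
The two conditions on the right remain necessary for arbitrary sequences $\lambda\geq0$. Consequently, some bounded sequence $\lambda$ gives $\mathcal{R}\to0$ if and only if $K\to\infty$ and $K=o(N^{4/(d+5)})$.
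\end{thm}

\begin{thm}\label{rates}
Let $f\in C^2(\M)$, $C\leq K\leq N^{3/5}$ and $\lambda\Lambda\geq1$. Then, with $c_d>0$ depending only on $d$,
\begin{equation*}
\mathcal{R}\leq C\norm{f}_{C^2}^2(\lambda+N^{-1})+C\sigma^2\exp\Big(-c_d\sqrt{\log\min(K,\lambda\Lambda)}\Big).
\end{equation*}
If $d\geq3$ and $K\leq N^{2/5}$, the last term may be replaced by $C\sigma^2\big((\lambda\Lambda)^{-1/12}+K^{-1/(66d)}\big)$.
\end{thm}

Both theorems rest on a description of the spectrum of the penalty. Let
\begin{equation*}
F(t)=\frac1N\,\E\,\nu\big(\bH,\sqrt{t\Lambda}\big)
\end{equation*}
be the expected fraction of eigenvalues of $\bH^\top\bH$ that are at most $t\Lambda$.

\begin{thm}\label{spectrum}
\begin{enumerate}
\item[(a)] If $K\leq N^{3/5}$ and $0\leq t\leq1/2$, then
\begin{equation*}
F(t)\leq C\exp\Big(-c_d\sqrt{-\log(t+K^{-1})}\Big).
\end{equation*}
If $d\geq3$ and $K\leq N^{2/5}$, then $F(t)\leq C(t^{1/12}+K^{-1/(66d)})$ for all $t\geq0$.
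\item[(b)] If $K\to\infty$ and $K=o(N)$, then $\limsup\,(1-F(t))\leq Ct^{-d/(d+1)}$ for every $t\geq1$.
\item[(c)] If $K$ is fixed, then $\liminf F(0)>0$.
\end{enumerate}
\end{thm}

We explain informally where $\Lambda$ comes from; the proofs do not depend on this discussion. By Lemma \ref{kernel}, $\bH$ resembles a multiple of the operator $g\mapsto\nabla^2(w_\varepsilon*g)$, where $w_\varepsilon=\varepsilon^{-d}w(\cdot/\varepsilon)$. The symbol of this operator tends to zero at infinity and vanishes on infinitely many spheres. So there is no coercivity estimate for the averaged operator that could be transferred to the sample.

However, $k(\theta)=2\theta\theta^\top$ does not vanish on the unit sphere, so the weights jump at the edge of each neighborhood. Two points at the typical spacing $N^{-1/d}$ are separated by about $K^{1-1/d}$ neighborhoods, each contributing a jump of size $(K\varepsilon^2)^{-1}$. The squared distance between the corresponding columns of $\bH$ is therefore about
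\begin{equation*}
K^{1-1/d}(K\varepsilon^2)^{-2}=\Lambda .
\end{equation*}
This leads to (b). The substance of (a) is that linear combinations of many columns rarely cancel much better than such pairs.

\section{Hessian Matrices on the Torus}

\subsection{The Model}

In this section constants depend only on $d$. Let $\T=(\mathbb{R}/\ell\mathbb{Z})^d$, where $10R\leq\ell\leq R^2$ and the volume $m=\ell^d$ is an integer. Integrals are with respect to Lebesgue measure, and $|T|$ is the measure of $T\subset\T$. Let $r:\T\to\mathbb{R}$ be a deterministic function with
\begin{equation}\label{radius}
|r/R-1|\leq c_0,\qquad\mathrm{Lip}(r)\leq c_0,
\end{equation}
and define
\begin{equation*}
a(y,x)=R^{-(d-1)/2}\,k\Big(\frac{x-y}{r(y)}\Big)1_{\{|x-y|\leq r(y)\}} .
\end{equation*}
Let $z_0,\dots,z_m$ be independent and uniform on $\T$, and let $A=(a(z_i,z_j))_{0\leq i,j\leq m}$. This is a matrix with $D(m+1)$ rows and $m+1$ columns.

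\begin{thm}\label{torus}
There are $c_0,\delta_0>0$ such that, for $0<\delta\leq\delta_0$ and $R\geq\delta^{-12}$,
\begin{equation*}
\E\,\nu(A,\delta^{6J})\leq CJ\delta m,\qquad J=\lceil\log_2(1/\delta)\rceil .
\end{equation*}
If $r$ is constant, the same bound holds with $J=1$.
\end{thm}

The matrices $\theta\theta^\top$ span the symmetric matrices. We may therefore identify that space linearly with $\mathbb{R}^D$ in such a way that, regarding $k(\theta)$ as a vector,
\begin{equation}\label{isotropy}
\int_{S^{d-1}}|\theta_1|\,k(\theta)k(\theta)^\top d\theta=I_D .
\end{equation}
We use the resulting norm for the rest of the section. It changes singular values by bounded factors, which will be absorbed at the end.

\subsection{Increments of the Kernel}

Put $h=\delta^4$, so that $R\geq h^{-3}$. Let $\e$ be the first coordinate vector and define
\begin{equation*}
\Delta_y(x)=h^{-1/2}\big(a(y,x+h\e)-a(y,x)\big)\in\mathbb{R}^D .
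\end{equation*}

\begin{lemma}\label{increments}
If $c_0,\delta_0$ are small, then for all $x,y\in\T$:
\begin{enumerate}
\item[(i)] $|\Delta_y(x)|^2\leq C/(hR)$;
\item[(ii)] $\int\Delta_y(x)\Delta_y(x)^\top dx\preceq1.1\,I_D$ and $\int|\Delta_y(x)|^2dy\geq D-0.1$;
\item[(iii)] $\int|\Delta_y(x)||\Delta_y(x+lh\e)|\,dx\leq CR^{-1/2}$ for integers $1\leq l\leq1/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $d\geq2$. Let $\mathcal{C}_y$ be the set of $x$ for which exactly one of $x,x+h\e$ lies in $B(y,r(y))$. On $\mathcal{C}_y$, with $\theta=(x-y)/|x-y|$,
\begin{equation*}
\Delta_y(x)=\pm(hR^{d-1})^{-1/2}\big(k(\theta)+O(h/R)\big).
\end{equation*}
Off $\mathcal{C}_y$, the function $\Delta_y$ is $O(h^{1/2}R^{-(d+1)/2})$ and supported in the ball, so this part has squared $L^2$ norm $O(h/R)$.

In polar coordinates about $y$, the set $\mathcal{C}_y$ has radial thickness $h|\theta_1|+O(h^2/R)$. With (\ref{isotropy}) this gives the first half of (ii). For the second, fix $x$ and write $y=x-t\theta$. For $t\in[R/2,2R]$, the functions $t-r(x-t\theta)$ and $|t\theta+h\e|-r(x-t\theta)$ increase with slope $1+O(c_0+R^{-1})$ and differ by $h\theta_1+O(h^2/R)$. We have $x\in\mathcal{C}_y$ when $t$ lies between their zeros, which is an interval of length $h(|\theta_1|+O(c_0+R^{-1}))$. Now integrate over $\theta$ and take the trace of (\ref{isotropy}).

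For (iii), the terms involving the complement of $\mathcal{C}_y$ are $O(R^{-1/2})$ by Cauchy--Schwarz. Both $x$ and $x+lh\e$ can lie in $\mathcal{C}_y$ only if the line through them cuts the ball in a chord of length at most 2. Such lines have cross-section $O(R^{d-3})$, and each meets $\mathcal{C}_y$ in length at most $2h$. They contribute $O(R^{-2})$.
\end{proof}

Next we show that, up to a small error, no function correlates with many of the $\Delta_y$. The variable radius is handled by an energy estimate for a wave equation.

\begin{lemma}\label{split}
We can write $\Delta_y=\phi_y+\psi_y$, where $\phi_y$ is a trigonometric polynomial with frequencies $|\xi|\leq2h^{-2}$,
\begin{equation*}
\norm{\phi_y}_\infty^2\leq\frac{C}{hR},\qquad\norm{\phi_y}_2\leq C,\qquad\norm{\psi_y}_2^2\leq Ch,
\end{equation*}
and for every real $g\in L^2(\T)$,
\begin{equation}\label{bessel}
\int\Big|\int\phi_y(x)g(x)\,dx\Big|^2dy\leq Ch\norm{g}_2^2 .
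\end{equation}
\end{lemma}

\begin{proof}
Write $\hat g(\xi)=\int ge^{-i\xi\cdot x}dx$, so that $\norm{g}_2^2=m^{-1}\sum|\hat g(\xi)|^2$, the sum being over $\xi\in(2\pi/\ell)\mathbb{Z}^d$. The Fourier transform of $w$ on $\mathbb{R}^d$ is $W(|\xi|)$, where $W(t)$ is a constant multiple of $t^{-d/2-2}\mathsf{J}_{d/2+2}(t)$ and $\mathsf{J}$ denotes the Bessel function \cite[Chapter IV]{sw}. Thus
\begin{equation}\label{ode}
W''+\frac{d+5}{t}W'+W=0,\qquad|W(t)|+|W'(t)|\leq Ct^{-(d+5)/2}.
\end{equation}
It follows that the Fourier coefficients of $a(y,\cdot)$ are $O(|\xi|^{-(d+1)/2})$, and so
\begin{equation*}
|\hat\Delta_y(\xi)|^2\leq Ch^{-1}\min(h|\xi|,1)^2|\xi|^{-d-1},\qquad\hat\Delta_y(0)=0 .
\end{equation*}
Fix a smooth radial $\chi:\mathbb{R}^d\to[0,1]$ equal to 1 for $|\xi|\leq1$ and to 0 for $|\xi|\geq2$, and put $\hat\phi_y(\xi)=(\chi(h^2\xi)-\chi(\xi))\hat\Delta_y(\xi)$. This multiplier is convolution with a function of bounded $L^1$ norm, so the two bounds on $\phi_y$ follow from Lemma \ref{increments}. Moreover,
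\begin{equation*}
\norm{\psi_y}_2^2\leq\frac{Ch}{m}\sum_{0<|\xi|\leq2}|\xi|^{1-d}+\frac{C}{hm}\sum_{|\xi|\geq h^{-2}}|\xi|^{-d-1}\leq Ch .
\end{equation*}

To prove (\ref{bessel}), move the multiplier and the difference onto $g$. This gives $\int\phi_yg=\int a(y,x)G(x)dx$, where $G$ is a real trigonometric polynomial with $|\hat G(\xi)|\leq h^{1/2}|\xi||\hat g(\xi)|1_{\{|\xi|\geq1\}}$. Fix a coordinate $\beta$ and let
\begin{equation*}
u(y,t)=\int_{\mathbb{R}^d}w(z)\,\partial_\beta G(y+tz)\,dz .
\end{equation*}
By two integrations by parts, the $(\alpha,\beta)$ entry of the symmetric matrix $\int a(y,x)G(x)dx$ is
\begin{equation}\label{entry}
\tfrac14R^{-(d-1)/2}r(y)^{d+2}(\partial_\alpha u)(y,r(y)).
\end{equation}
The Fourier coefficients of $u(\cdot,t)$ are $i\xi_\beta W(t|\xi|)\hat G(\xi)$. By (\ref{ode}), $u$ solves the Euler--Poisson--Darboux equation $u_{tt}+(d+5)u_t/t=\dv\nabla u$. Hence $\mathcal{E}=(u_t^2+|\nabla u|^2)/2$ satisfies $\partial_t\mathcal{E}\leq\dv(u_t\nabla u)$. Integrate this over $R/2\leq t\leq r(y)$. Since $|u_t\nabla u\cdot\nabla r|\leq c_0\mathcal{E}$, we obtain
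\begin{equation*}
(1-c_0)\int\mathcal{E}(y,r(y))\,dy\leq\int\mathcal{E}(y,R/2)\,dy\leq\frac Cm\sum_{|\xi|\geq1}|\xi|^4(R|\xi|)^{-d-5}|\hat G(\xi)|^2\leq ChR^{-d-5}\norm{g}_2^2 .
\end{equation*}
The square of the prefactor in (\ref{entry}) is $O(R^{d+5})$, which proves (\ref{bessel}).
\end{proof}

\subsection{Distance to the Column Span}

For now we set $z_0$ aside. Write $\Delta_i=\Delta_{z_i}$, and similarly $\phi_i,\psi_i$, and define vectors in $\mathbb{R}^{Dm}$ by
\begin{equation*}
\mathbf{a}(x)=(a(z_i,x))_{i=1}^m,\qquad\mathbf{\Delta}(x)=(\Delta_i(x))_{i=1}^m=h^{-1/2}\big(\mathbf{a}(x+h\e)-\mathbf{a}(x)\big).
\end{equation*}
A matrix $P$ on $\mathbb{R}^{Dm}$ has $D\times D$ blocks $P_{ij}$. In the next lemma $P$ may depend on the sample in any way.

\begin{lemma}\label{offdiag}
For any random matrix $P$ with $\norm{P}\leq1$ and any fixed $v\in\T$,
\begin{equation*}
\E\int\Big|\sum_{i\neq j}\Delta_i(x)^\top P_{ij}\Delta_j(x+v)\Big|\,dx\leq C\sqrt h\,m .
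\end{equation*}
\end{lemma}

\begin{proof}
We use the usual decoupling identity: the sum over $i\neq j$ is four times the average, over subsets $I\subset\{1,\dots,m\}$, of the sum over $i\in I$, $j\notin I$. Fix $I$. Fix also one of the $D$ components for the indices in $I$, and one for those outside $I$. All functions are now scalar, and $(P_{ij})$ is a submatrix with operator norm at most 1 and $\sum P_{ij}^2\leq m$. By Cauchy--Schwarz and Lemma \ref{split}, replacing every $\Delta$ by $\phi$ changes the integral by at most $C\sqrt h\,m$.

Put $\Sigma(x)=1+\sum_{j\notin I}\phi_j(x+v)^2$ and $\tilde\phi_j(x)=\phi_j(x+v)/\sqrt{\Sigma(x)}$. Then $\int\Sigma\leq Cm$ and $\sum_j\tilde\phi_j^2\leq1$. Write $\varphi\otimes\varphi$ for the operator $g\mapsto\langle\varphi,g\rangle\varphi$ on $L^2(\T)$. By Cauchy--Schwarz, the remaining integral is at most
\begin{equation}\label{gram}
C\sqrt m\,\Big\lVert\sum_{i,j}P_{ij}\phi_i\tilde\phi_j\Big\rVert_2\leq Cm\Big\lVert\sum_{i\in I}Y_i\Big\rVert^{1/2},\qquad Y_i=\sum_{j\notin I}(\phi_i\tilde\phi_j)\otimes(\phi_i\tilde\phi_j).
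\end{equation}
The right side no longer involves $P$.

The trigonometric polynomials of Lemma \ref{split} form a space of dimension at most $R^C$. By (\ref{bessel}), the operator $\Gamma=\sum_{j\notin I}\phi_j\otimes\phi_j$ has $\norm{\E\Gamma}\leq Ch$, so (\ref{chernoff}) gives $\E\norm{\Gamma}\leq C\log R$. Now condition on $(z_j)_{j\notin I}$, and write $\E'$ for the conditional expectation. The $Y_i$ are independent, act on a fixed space of dimension at most $R^C$, and satisfy $\norm{Y_i}\leq\norm{\phi_i}_\infty^2\norm{\Gamma}\leq C\norm{\Gamma}/(hR)$. Again by (\ref{bessel}),
\begin{equation*}
\sum_{i\in I}\langle g,\E'Y_i\,g\rangle\leq\sum_{j\notin I}\int\langle\phi_y,\tilde\phi_jg\rangle^2dy\leq Ch\sum_{j\notin I}\lVert\tilde\phi_jg\rVert_2^2\leq Ch\norm{g}_2^2 .
\end{equation*}
A second application of (\ref{chernoff}) gives $\E\lVert\sum Y_i\rVert\leq Ch+C(\log R)^2/(hR)$. This is at most $Ch$ since $R\geq h^{-3}$, and the lemma follows from (\ref{gram}).
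\end{proof}

For a deterministic measurable set $T\subset\T$, let $P_T$ be the orthogonal projection onto the orthogonal complement of the vectors $\mathbf{a}(z_j)$ with $1\leq j\leq m$ and $z_j\in T$. We show that on at least half of $T$, a new column is unlikely to lie near their span.

\begin{lemma}\label{distance}
There is a deterministic set $T'\subset T$ with $|T'|\leq|T|/2$ such that
\begin{equation*}
\E\,\big|\{x\in T\setminus T':|P_T\mathbf{a}(x)|\leq\delta^3\}\big|\leq C\delta m .
\end{equation*}
If $r$ is constant and $T=\T$, then $T'$ is empty.
\end{lemma}

\begin{proof}
Write $P=P_T$ and define
\begin{equation*}
Z(x)=\sum_{i=1}^m\Delta_i(x)^\top P_{ii}\Delta_i(x),\qquad T'=\{x\in T:\E Z(x)<1/2\}.
\end{equation*}

\textit{The size of $T'$.} The function $|\mathbf{\Delta}|^2-Z=\sum_i\Delta_i^\top(I_D-P_{ii})\Delta_i$ is nonnegative. By Lemma \ref{increments}(ii), its expectation is at least $D-0.6\geq2.4$ on $T'$, while
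\begin{equation*}
\E\int(|\mathbf{\Delta}|^2-Z)\,dx\leq1.1\,\E\tr(I-P)\leq1.1\,\E\,\#\{1\leq j\leq m:z_j\in T\}=1.1\,|T| .
\end{equation*}
Hence $|T'|\leq|T|/2$. If $r$ is constant and $T=\T$, then $\E Z$ is constant by translation invariance, and so $T'$ must be empty.

\textit{Concentration of $Z$.} Consider the matrix with columns $\mathbf{a}(z_j)1_{\{z_j\in T\}}$. Resampling one point changes one column and $D$ rows. The old and new column spans thus have a common subspace of codimension at most $D+1$ in each. If $P'$ is the new projection, then $P-P'$ is a difference of two projections of rank at most $D+1$, and $\sum_i\norm{P_{ii}-P'_{ii}}\leq2(D+1)$. Therefore $Z$ changes in $L^2(\T)$ by at most $C\sup_y\lVert\,|\Delta_y|^2\rVert_2\leq C(hR)^{-1/2}$. Integrating the Efron--Stein inequality over $x$ gives
\begin{equation*}
\int\Var Z(x)\,dx\leq\frac{Cm}{hR}\leq Chm .
\end{equation*}
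Together with Lemma \ref{offdiag} and Lemma \ref{increments}(iii), this shows that for integers $0\leq l\leq1/h$,
\begin{equation}\label{orth}
\E\int\big|\mathbf{\Delta}(x)^\top P\mathbf{\Delta}(x+lh\e)-1_{\{l=0\}}\E Z(x)\big|\,dx\leq C\sqrt h\,m=C\delta^2m .
\end{equation}

\textit{Disjoint translates.} Let $M=\lceil1/\delta\rceil$. Call $x$ exceptional if $|\mathbf{\Delta}(x)|^2>M$, or if the integrands in (\ref{orth}) for $0\leq l<M$ have sum greater than $1/4$. By Markov's inequality the exceptional set has expected measure at most $C\delta m$. If $x\in T\setminus T'$ is not exceptional and $1\leq j\leq M$, then
\begin{equation*}
h^{-1/2}\mathbf{\Delta}(x)^\top P\big(\mathbf{a}(x+jh\e)-\mathbf{a}(x)\big)=\sum_{l=0}^{j-1}\mathbf{\Delta}(x)^\top P\mathbf{\Delta}(x+lh\e)\geq\frac14,
\end{equation*}
and hence
\begin{equation*}
|P\mathbf{a}(x)|+|P\mathbf{a}(x+jh\e)|\geq\tfrac14\sqrt{h/M}>2\delta^3 .
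\end{equation*}
Let $S$ be the set of non-exceptional $x\in T\setminus T'$ with $|P\mathbf{a}(x)|\leq\delta^3$. The last inequality shows that the translates $S+jh\e$, $0\leq j\leq M$, are pairwise disjoint. Thus $|S|\leq\delta m$.
\end{proof}

\subsection{Proof of Theorem \ref{torus}}

\begin{proof}
We first bound the large singular values. Divide $\T$ into equal cubes of side between $1/\delta$ and $2/\delta$, and let $\bar x$ be the center of the cube containing $x$. Treating separately a shell of width $C/\delta$ about the sphere $\partial B(y,r(y))$, we find $\int|a(y,x)-a(y,\bar x)|^2dx\leq C/\delta$. So $\bar A=(a(z_i,\bar z_j))$ has rank at most $\delta^dm$, and $\E\lVert A-\bar A\rVert_F^2\leq Cm/\delta$. By (S3), there is a subspace $\mathcal{W}$ of expected codimension at most $C\delta m$ on which $|Ag|\leq\delta^{-1}|g|$.

Now iterate Lemma \ref{distance}, setting $T_0=\T$ and $T_{t+1}=T_t'$. In both cases of the theorem, $|T_J|\leq\delta m$. For $0\leq t<J$, let $G_t$ be the set of indices $j$ such that $z_j\in T_t\setminus T_{t+1}$ and column $j$ of $A$ is at distance greater than $\delta^3$ from the span of the other columns whose points lie in $T_t$. For $j=0$, deleting the rows belonging to $z_0$ shows that this distance is at least $|P_{T_t}\mathbf{a}(z_0)|$. Since $z_0$ is uniform and independent of $z_1,\dots,z_m$, Lemma \ref{distance} gives
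\begin{equation*}
\mathbb{P}(z_0\in T_t\setminus T_{t+1},\ 0\notin G_t)\leq C\delta .
\end{equation*}
By exchangeability, the expected number of indices outside $\bigcup_tG_t$ is at most $CJ\delta m$.

Let $g$ be supported on $\bigcup_tG_t$. Write $g^t$ for its restriction to $G_t$, extended by zero, and $g^{\geq t}=g^t+\dots+g^{J-1}$. For each $j\in G_t$ there is a vector of length at most $\delta^{-3}$ which has inner product 1 with column $j$ and is orthogonal to the other columns with points in $T_t$. Using these vectors as rows, we obtain a matrix $B_t$, independent of $g$, with
\begin{equation*}
g^t=B_tAg^{\geq t},\qquad\norm{B_t}_F^2\leq(m+1)\delta^{-6}.
\end{equation*}
By (S3), $|B_tv|\leq\delta^{-4}|v|$ on a subspace $\mathcal{V}_t$ of codimension at most $\delta^2(m+1)$.

Impose on $g$ the further linear conditions $g^t\in\mathcal{W}$ and $Ag^{\geq t}\in\mathcal{V}_t$ for all $t<J$. The resulting subspace of $\mathbb{R}^{m+1}$ has expected codimension at most $CJ\delta m$. On it,
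\begin{equation*}
|g^t|\leq\delta^{-4}|Ag^{\geq t}|,\qquad|Ag^{\geq t+1}|\leq|Ag^{\geq t}|+\delta^{-1}|g^t|\leq2\delta^{-5}|Ag^{\geq t}| .
\end{equation*}
Thus $|g|\leq J\delta^{-4}(2\delta^{-5})^{J-1}|Ag|\leq\delta^{1-6J}|Ag|$. The spare factor $\delta$ absorbs the change of norm made in (\ref{isotropy}), so $\nu(A,\delta^{6J})$ is at most the codimension of this subspace.
\end{proof}

\section{Hessian Splines}

\subsection{From the Torus to the Manifold}

We prove Theorem \ref{spectrum}(a). One point needs care. When $d=2$, the radii $r_i$ fluctuate by as much as the spacing between sample points, so they cannot be replaced by their means. We instead predict them from coarse counts of the sample, and then couple the sample to one that is independent of those counts.

We may assume $K$ is large. Let $R$ be the radius of the ball of volume $K$ in $\mathbb{R}^d$, and put
\begin{equation*}
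L=R^{1/20},\qquad\eta=L\varepsilon,\qquad b=R^{-1/5}.
\end{equation*}
Since $K\leq N^{3/5}$, we have $\varepsilon\leq CR^{-2/3}$ and $R\eta^2\leq CR^{-7/30}=o(b)$.

\bigskip
\textbf{Local charts.} Subdivide a fixed smooth triangulation of $\M$ by cubic grids, to obtain $O(\eta^{-d})$ pieces $U$ of diameter at most $\eta$. Discard those within $C\eta$ of $\partial\M$. For a large constant $C_1\geq C_0$, let $U^\circ$ be the set of points at distance greater than $C_1\varepsilon$ from $\M\setminus U$. The sets $U^\circ$ cover $\M$ up to measure $C(L^{-1}+\eta)\leq C/L$.

Fix a piece $U$ and a point $\x_*\in U$. Let $\pi$ give orthonormal coordinates on $T_{\x_*}\M$, and use the chart
\begin{equation*}
z=\tau\pi(\x-\x_*),\qquad\tau=(Np(\x_*))^{1/d}\asymp R/\varepsilon,
\end{equation*}
over a cube centered at 0 with side $\ell\in[4\tau\eta,5\tau\eta]$ and integer volume $m$. Identify this cube with $\T$. Then $\ell\asymp LR$, the image of $U$ lies in the central half of the cube, and the sum of $m$ over all pieces is $O(N)$. In the chart, $N\mu$ has density $1+O(\eta)$ with Lipschitz constant $O(1/\tau)$, and
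\begin{equation}\label{metric}
|z-z'|\leq\tau|\x-\x'|\leq(1+C\eta^2)|z-z'| .
\end{equation}
From now on $z_i$ denotes the image of a sample point $\x_i$ lying in the chart.

\bigskip
\textbf{Predicting the radii.} Divide $\T$ into equal cells of side comparable to $R^{1/2}$. Let the $\sigma$-field $\mathcal{F}$ record, for each sample point, which cell contains it, if any. Let $\rho$ be the step function equal on each cell to its number of points divided by its volume. By the Chernoff bound,
\begin{equation}\label{counts}
\norm{\rho-1}_\infty\leq R^{-1/3}
\end{equation}
except with probability $O(m\exp(-cR^{1/3}))$. On this event define $r:\T\to\mathbb{R}$ by
\begin{equation*}
\int_{B(y,r(y))}\rho=K .
\end{equation*}
Then $r/R=1+O(R^{-1/3})$. Moving the center from $y$ to $y'$ at fixed radius changes the integral by at most $C\norm{\rho-1}_\infty R^{d-1}|y-y'|$, while its derivative in the radius is comparable to $R^{d-1}$. Hence $\mathrm{Lip}(r)\leq CR^{-1/3}$, and (\ref{radius}) holds.

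Condition on $\mathcal{F}$ and on a point $\x_i\in U$, and count the points in $B(z_i,t)$ for a given $t\in[R/2,2R]$. Only the $O(R^{d-1/2})$ points in cells meeting the boundary sphere contribute randomness. They are independent, and each has density within a factor $1+O(\varepsilon R^{-1/2})$ of uniform on its cell. By Hoeffding's inequality, except with probability $2\exp(-c\log^2R)$, the count is
\begin{equation}\label{ballcount}
\int_{B(z_i,t)}\rho+O\big(\varepsilon R^{d-1}+R^{d/2-1/4}\log R\big)=\int_{B(z_i,t)}\rho+o(bR^{d-1}).
\end{equation}
Apply this at $t=r(z_i)\pm b$ and $t=r(z_i)\pm2b$. With (\ref{metric}) it follows that
\begin{equation}\label{nbhd}
|\tau r_i-r(z_i)|\leq2b,\qquad\#\big(\mathcal{N}_i\,\triangle\,\{j:|z_j-z_i|\leq r(z_i)\}\big)\leq CbR^{d-1}.
\end{equation}

If $d\geq3$ and $K\leq N^{2/5}$, we take $r\equiv R$ instead. In this case $\varepsilon\leq CR^{-3/2}$. Conditionally on $\x_i$ alone, Bernstein's inequality shows that the count is $|B(z_i,t)|+O(\eta R^d+R^{d/2}\log R)$, with the same probability bound. This error is again $o(bR^{d-1})$, so (\ref{nbhd}) still holds.

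Call $U$ \textit{good} if (\ref{counts}) holds, and if (\ref{nbhd}) and the conclusion of Lemma \ref{kernel} hold for every $\x_i\in U$. By a union bound, $U$ is good with probability at least $1-C/R$. For $\x_i$ in a good piece, write
\begin{equation*}
\bH^{(i)}=\gamma_i\tilde A_i,\qquad\gamma_i=\frac{\kappa R^{(d-1)/2}}{Kr_i^2}\asymp\sqrt\Lambda .
\end{equation*}
Lemma \ref{kernel} and (\ref{nbhd}) give, summing over the points in the chart,
\begin{equation}\label{rowerror}
\sum_j|\tilde A_{ij}-a(z_i,z_j)|^2\leq CR^{1-d}\Big(K\big(\eta+K^{-1/2}\log K+b/R\big)^2+bR^{d-1}\Big)\leq Cb .
\end{equation}

\bigskip
\textbf{The coupling.} Independently of the sample, draw new cell counts from the multinomial distribution with total $m+1$ and equal probabilities. Fill each cell with the new number of independent uniform points. Within a cell, pair as many new points as possible with old ones, in order of index. Given $\mathcal{F}$, we can couple each pair, independently of the others, to coincide with probability $1-O(\eta)$. On the event (\ref{counts}), the conditional expected number of points belonging to only one of the two configurations is
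\begin{equation}\label{unmatched}
O\big((R^{-1/3}+R^{-d/4}+\eta)m\big)=O(R^{-1/3}m).
\end{equation}
Given $\mathcal{F}$, the function $r$ is deterministic and the new configuration consists, up to order, of $m+1$ independent uniform points. So Theorem \ref{torus} applies to its matrix $A$.

Let $\bH_U$ be the submatrix of $\bH$ with row centers in $U$ and columns in $U^\circ$, and let $A_U$ be the corresponding submatrix of $A$. If $C_1$ is large, the rows of $A$ centered outside the image of $U$ vanish on these columns. Hence $\nu(A_U,s)\leq\nu(A,s)$ by (S1). Take $s=\delta^{6J}$. Combining (\ref{rowerror}) with (S2), and (\ref{unmatched}) with (S1), we get
\begin{equation*}
\E\big[\nu(\bH_U,cs\sqrt\Lambda)\,1_{\{U\text{ good}\}}\big]\leq Cm\big(J\delta+s^{-2}b+R^{-1/3}\big)
\end{equation*}
whenever $\delta\leq\delta_0$ and $R\geq\delta^{-12}$.

\bigskip
\textbf{Summing over the pieces.} Keep only the rows of $\bH$ centered in good pieces $U$, and the columns in the corresponding sets $U^\circ$. These rows have $r_i\leq C_1\varepsilon$, so the remaining matrix is block diagonal with blocks $\bH_U$. The expected number of deleted columns is at most $CN(L^{-1}+R^{-1/2})$, where Cauchy--Schwarz is used for the pieces that are not good. By (S1),
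\begin{equation*}
F(cs^2)\leq C\big(J\delta+s^{-2}R^{-1/5}+R^{-1/20}\big).
\end{equation*}
If $R\geq s^{-11}$, each of the last two terms is at most $\delta$. Thus
\begin{equation*}
F(c\delta^{12J})\leq CJ\delta\qquad\text{whenever }\delta\leq\delta_0\text{ and }K\geq C\delta^{-66dJ}.
\end{equation*}
For $r\equiv R$ we have $J=1$, and take $\delta=C\max(t^{1/12},K^{-1/(66d)})$. In general we take $\delta=\exp(-c'\sqrt{-\log(t+K^{-1})})$, with $c'$ small in terms of $d$. The asserted bounds are trivial unless $t+K^{-1}$ is small, so this proves Theorem \ref{spectrum}(a). \qed

\subsection{Obstructions to Smoothing}

\begin{proof}[Proof of Theorem \ref{spectrum}(b)]
Fix $\vartheta\in(0,1]$. Partition $\M$ into at most $\vartheta N$ sets of diameter at most $u=C(\vartheta N)^{-1/d}=o(\varepsilon)$, and let $\bar\x$ be a fixed representative of the set containing $\x$. Lemma \ref{kernel}, with $\eta=\varepsilon$, describes all but an expected $o(N)$ of the blocks $\bH^{(i)}$. Such a block has entries $h_i(\x_j)$, where
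\begin{equation*}
h_i(\x)=\frac{\kappa}{Kr_i^2}\,q_i\Big(\frac{\x-\x_i}{r_i}\Big)1_{\{|\x-\x_i|\leq r_i\}} .
\end{equation*}
Form $\bar\bH$ by replacing these entries by $h_i(\bar\x_j)$ and keeping the other blocks. Then $\E\rank\bar\bH\leq\vartheta N+o(N)$. For a modified block,
\begin{equation*}
\sum_j|h_i(\x_j)-h_i(\bar\x_j)|^2\leq\frac{C}{K^2\varepsilon^4}\Big(K\frac{u^2}{\varepsilon^2}+\#\big\{j:\big||\x_j-\x_i|-r_i\big|\leq u\big\}\Big).
\end{equation*}
Given $\x_i$ and $r_i\asymp\varepsilon$, the last count has mean at most $1+CKu/\varepsilon\leq C\vartheta^{-1/d}K^{1-1/d}$. Hence $\E\lVert\bH-\bar\bH\rVert_F^2\leq C\vartheta^{-1/d}N\Lambda$, and (S3) gives $1-F(t)\leq\vartheta+C\vartheta^{-1/d}/t+o(1)$. Take $\vartheta=t^{-d/(d+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spectrum}(c)]
Let $u=N^{-1/d}$. Choose at least $cN$ disjoint balls $B(\x,5u)$, with centers in $\M$ bounded away from $\partial\M$. For each, choose a maximal $u/5$-separated subset of $\M\cap\partial B(\x,4.5u)$; it has bounded size. Consider the event that $B(\x,u)$ contains exactly $K$ sample points, that $B(\x,4u)$ contains no others, and that the open ball of radius $u/10$ about each point of the separated set contains exactly $K$ sample points. This prescribes bounded counts in boundedly many disjoint sets of measure comparable to $1/N$. Its probability is therefore at least some $c_K>0$.

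With probability tending to one, all $r_i$ are at most $\sqrt u/2$. Suppose both events hold. The $K$ central points have exactly one another as neighbors. Any other sample point lies at a distance $t\geq4u$ from $\x$. If $t>\sqrt u$, it is too far away to have a central neighbor. If $t\leq\sqrt u$, follow the geodesic from $\x$ through it, using that geodesic and Euclidean distances differ by $O(t^3)$. We find $K$ sample points within distance $|t-4.5u|+0.3u+O(t^3)<t-u$ of it, so again it has no central neighbor.

The indicator of the central cluster is thus constant on every neighborhood, and lies in $\ker\bH$. Different clusters have disjoint supports, so $\E\dim\ker\bH\geq(c_K-o(1))cN$.
\end{proof}

\subsection{Asymptotic Error}

Let $S=(I_N+\lambda\bH^\top\bH)^{-1}$ and $\mathbf{f}=(f(\x_i))_{i=1}^N$. The risk is the sum of a squared bias and a variance:
\begin{equation}\label{bv}
\mathcal{R}=\frac1N\E|\mathbf{f}-S\mathbf{f}|^2+\sigma^2V,\qquad V=\frac1N\E\tr S^2=\int_{[0,\infty)}\frac{dF(t)}{(1+\lambda\Lambda t)^2}.
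\end{equation}
When $K$ grows slowly some local fits are badly conditioned, so the bias requires a moment estimate.

\begin{lemma}\label{bias}
If $f\in C^2(\M)$ and $C\leq K\leq N^{3/5}$, then $N^{-1}\E|\mathbf{f}-S\mathbf{f}|^2\leq C\norm{f}_{C^2}^2(\lambda+N^{-1})$.
\end{lemma}

\begin{proof}
Condition on $\x_i$ and on a value $r_i\leq N^{-1/(3d)}$. Put $u_j=(\x_j-\x_i)/r_i$, and let $\pi$ give orthonormal coordinates on $T_{\x_i}\M$. Define $s_i\geq0$ by
\begin{equation*}
s_i^2=\min_{q,\Pi}\frac1K\sum_{j\in\mathcal{N}_i}q(\Pi u_j)^2 .
\end{equation*}
Here $q$ ranges over polynomials of degree at most two with unit coefficient vector, and $\Pi$ over $d\times n$ matrices with $\norm{\Pi-\pi}\leq1/4$. Each such $\Pi$ is uniformly bi-Lipschitz on $\M\cap B(\x_i,r_i)$. So for each of the $K-2$ independent neighbors, $\Pi u_j$ has bounded density and bounded support, and (\ref{remez}) gives $\mathbb{P}(|q(\Pi u_j)|\leq4t)\leq C\sqrt t$.

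For small $t$, the functions $q\circ\Pi$ have a $t$-net of size at most $t^{-C}$ in the supremum norm on the unit ball. If $s_i\leq t$, some member of the net has root mean square at most $2t$ over $\mathcal{N}_i$. Its absolute value is then at most $4t$ at $K/2$ or more of the independent neighbors. Hence, for $t$ below a constant and $K$ above a constant,
\begin{equation*}
\mathbb{P}(s_i\leq t)\leq t^{-C}2^K(C\sqrt t)^{K/2}\leq t^{K/8}.
\end{equation*}
Let $\Omega$ be the event that $r_i\leq N^{-1/(3d)}$ and $s_i\geq N^{-1/(6d)}$ for all $i$. The last bound and the Chernoff bound give $\mathbb{P}(\Omega^c)\leq C/N$ and $\E[s_i^{-2}1_\Omega]\leq C$.

The PCA plane fits the neighbors at least as well as the tangent plane, so
\begin{equation}\label{pca}
\frac1K\sum_{j\in\mathcal{N}_i}|(I_n-\Pi_i^\top\Pi_i)u_j|^2\leq Cr_i^2 .
\end{equation}
Also $u_j=\pi^\top\pi u_j+O(r_i)$, and the second moment matrix of the $\pi u_j$ is at least $s_i^2I_d$. It follows that $\lVert(I_n-\Pi_i^\top\Pi_i)\pi^\top\rVert\leq Cr_i/s_i$. On $\Omega$ we may therefore assume $\norm{\Pi_i-\pi}\leq1/4$.

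Extend $f$ to $\mathbb{R}^n$ with comparable $C^2$ norm. By Taylor's theorem and (\ref{pca}), the values $f(\x_j)$ on $\mathcal{N}_i$ differ from an affine function of $\Pi_iu_j$ by a remainder with root mean square at most $C\norm{f}_{C^2}r_i^2$. The quadratic fit to this remainder, in the variable $\Pi_iu_j$, has coefficients at most $C\norm{f}_{C^2}r_i^2/s_i$. Thus $\lVert\bH^{(i)}\mathbf{f}\rVert_F\leq C\norm{f}_{C^2}/s_i$ on $\Omega$. To finish, use $|\mathbf{f}-S\mathbf{f}|^2\leq\lambda|\bH\mathbf{f}|^2$ on $\Omega$, and $|\mathbf{f}-S\mathbf{f}|^2\leq N\norm{f}_\infty^2$ on $\Omega^c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Splitting the integral in (\ref{bv}) at $t=(\lambda\Lambda)^{-1/2}$ gives $V\leq F((\lambda\Lambda)^{-1/2})+(\lambda\Lambda)^{-1}$. Also $V\leq1$. The first bound now follows from Theorem \ref{spectrum}(a) and Lemma \ref{bias}. For the second, insert the polynomial bound on $F$ into
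\begin{equation*}
V=\int_0^\infty F\Big(\frac{t}{\lambda\Lambda}\Big)\frac{2\,dt}{(1+t)^3}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose $\lambda\to0$, $K\to\infty$ and $\lambda\Lambda\to\infty$. Then $\Lambda\to\infty$, so eventually $K\leq N^{4/(d+5)}\leq N^{3/5}$. By Theorem \ref{rates}, $V\to0$ and the bias tends to zero for every $f_0\in C^2(\M)$. Since $\norm{I_N-S}\leq1$, the squared bias for $f\in L^2(\mu)$ has upper limit at most $\norm{f-f_0}_{L^2(\mu)}^2$, which can be made arbitrarily small. Hence $\mathcal{R}\to0$.

Conversely, let $\lambda\geq0$ be arbitrary. If $K$ is constant along a subsequence, then $V\geq F(0)$ is bounded away from zero there, by Theorem \ref{spectrum}(c). If $K\to\infty$ and $\lambda\Lambda$ is bounded along a subsequence, then $V\geq F(t)(1+\lambda\Lambda t)^{-2}$ is bounded away from zero there, by Theorem \ref{spectrum}(b) with $t$ large. So both conditions are necessary.

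Finally, if $\lambda$ is bounded then $\lambda\Lambda\to\infty$ forces $\Lambda\to\infty$, which is the condition $K=o(N^{4/(d+5)})$. When this holds and $K\to\infty$, the choice $\lambda=\Lambda^{-1/2}$ is consistent.
\end{proof}

\subsection{Dimensionality}

For $d\geq4$, point evaluation is unbounded on $W^{2,2}(\M)$, and the continuous spline problem with penalty $\mathcal{H}^{\M}$ is ill posed. Theorem \ref{main} shows that the discrete estimator is consistent in these dimensions as well. For every $d\geq3$, the choices $K=\lceil N^{2/(d+5)}\rceil$ and $\lambda=N^{-1/d}$ in Theorem \ref{rates} give
\begin{equation*}
\mathcal{R}=O\big(N^{-1/(33d(d+5))}\big)
\end{equation*}
for $f\in C^2(\M)$, whatever the ambient dimension.

The threshold also differs from the one that local regression would suggest. By Lemma \ref{kernel}, the noise in a typical local estimate $\bH^{(i)}\mathbf{y}$ has variance of order $\sigma^2/(K\varepsilon^4)$, which tends to zero only if $K\gg N^{4/(d+4)}$. Thus any neighborhood large enough to estimate the Hessian from the raw responses is too large for the spline.

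We have not determined the optimal rate. The exponents in Theorem \ref{rates} are not optimized, and for $d=2$ our bound decays more slowly than any power of $N$. Whether some choice of $K$ and $\lambda$ attains the minimax rate $N^{-4/(d+4)}$ remains open.

\begin{thebibliography}{99}

\bibitem{bbsw} P. Balister, B. Bollob\'as, A. Sarkar and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. \textit{Adv. Appl. Probab.} 37 (2005), 1--24.

\bibitem{beck} J. Beck. Irregularities of distribution I. \textit{Acta Math.} 159 (1987), 1--49.

\bibitem{bickel} P. J. Bickel and B. Li. Local polynomial regression on unknown manifolds. \textit{IMS Lecture Notes Monogr. Ser.} 54 (2007), 177--186.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. \textit{Math. Res. Lett.} 8 (2001), 233--248.

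\bibitem{chenwu} C.-W. Chen and H.-T. Wu. Convergence of Hessian estimator from random samples on a manifold with boundary. \textit{Pure Appl. Anal.} 7 (2025), 807--864.

\bibitem{cheng} M.-Y. Cheng and H.-T. Wu. Local linear regression on manifolds and its geometric interpretation. \textit{J. Amer. Statist. Assoc.} 108 (2013), 1421--1434.

\bibitem{dk} E. Diekema and T. H. Koornwinder. Differentiation by integration using orthogonal polynomials, a survey. \textit{J. Approx. Theory} 164 (2012), 637--667.

\bibitem{hlle} D. L. Donoho and C. Grimes. Hessian eigenmaps: locally linear embedding techniques for high-dimensional data. \textit{Proc. Natl. Acad. Sci. USA} 100 (2003), 5591--5596.

\bibitem{poly} N. Garc\'ia Trillos, R. Murray and M. Thorpe. Rates of convergence for regression with the graph poly-Laplacian. \textit{Sampl. Theory Signal Process. Data Anal.} 21 (2023).

\bibitem{green} A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529, 2021.

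\bibitem{kim} J. Kim. Hessian based smoothing splines for manifold learning. arXiv:2302.05025, 2023.

\bibitem{ksh} K. I. Kim, F. Steinke and M. Hein. Semi-supervised regression using Hessian energy with an application to semi-supervised dimensionality reduction. \textit{Adv. Neural Inf. Process. Syst.} 22 (2009).

\bibitem{linchen} L. Lin and C.-W. Chen. A new locally linear embedding scheme in light of Hessian eigenmap. arXiv:2112.09086, 2021.

\bibitem{rv} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \textit{Comm. Pure Appl. Math.} 62 (2009), 1707--1739.

\bibitem{sw} E. M. Stein and G. Weiss. \textit{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

\bibitem{tv} T. Tao and V. Vu, with an appendix by M. Krishnapur. Random matrices: universality of ESDs and the circular law. \textit{Ann. Probab.} 38 (2010), 2023--2065.

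\bibitem{mls} S. Tapiro-Moshe, Y. Aizenbud and B. Sober. Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782, 2026.

\bibitem{tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \textit{Found. Trends Mach. Learn.} 8 (2015), 1--230.

\end{thebibliography}

\end{document}
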